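\documentclass[journal,a4paper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Hb}{\overline{H}}
\title{Beyond the Product Design for Multi-Access Cache-Aided Multi-User Private Information Retrieval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study multi-user Private Information Retrieval (PIR) with $N$ files replicated on $S$ non-colluding servers, $C$ cache nodes of size $M$, and one user for each of the $K=\binom CL$ sets of $L$ cache nodes. The product design of Vaidya and Rajan multiplies the non-private rate by the single-user PIR cost $\Psi=1+1/S+\dots+1/S^{N-1}$. We give a scheme with a strictly smaller rate for all $N,S\ge2$ and $0<M<\frac NL(1-\frac1K)$. The improvement persists when the product design is given the MDS-coded placement of Namboodiri and Rajan. The scheme uses PIR codes in which part of every file enters the answers with coefficients that do not depend on the query, so that this part can be multicast without being cached. For fixed $C,L,S$ and fixed $M/N\in(0,1/C)$, we determine the optimal rate under arbitrary placement up to $O(N^{-3/2})$. It lies below the product design by an explicit term of order $1/N$. For every $N\ge2$, we determine the optimal rate exactly on a large-memory interval that strictly contains the one on which the product design is optimal.
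\end{abstract}

\section{Introduction}
Private Information Retrieval (PIR)~\cite{Chor} allows a user to download a file from several servers while hiding its index from each of them. The smallest download cost was found by Sun and Jafar~\cite{SJ}. Coded caching~\cite{MAN} uses content stored near the users to make one transmission useful to many of them.

Zhang \emph{et al.}~\cite{Zhang} combined the two in cache-aided multi-user PIR (MuPIR). Their \emph{product design} runs one PIR scheme per user and adds up the answers along the multicast groups of coded caching. Better schemes for dedicated caches are known for two files~\cite{Zhang,Zhang2}. Small caches are treated in~\cite{Rajput}, and low subpacketization in~\cite{PDA}. Vaidya and Rajan~\cite{VR} extended the product design to multi-access caches.

In this paper we show that the product design is not optimal for any number $N\ge2$ of files, unless the memory is large. Its rate approaches its limit exponentially fast as $N$ grows. We identify ranges of memory in which the optimal rate stays below that limit by an amount of order $1/N$, and for small memory we find the exact coefficient.

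\textit{Notations}: We write $[a:b]=\{a,\dots,b\}$, $[b]=[1:b]$ and $x^+=\max(x,0)$. The family of $j$-subsets of $\mathcal A$ is $\binom{\mathcal A}{j}$, and $X_{\mathcal A}=(X_a)_{a\in\mathcal A}$. We take $\binom ab=0$ for $b>a$.

The next two subsections recall the results that serve as benchmarks.

\subsection{Private Information Retrieval}
With one user, $N$ files and $S$ servers, the optimal download per unit of file is~\cite{SJ}
\[
\Psi=1+\frac1S+\dots+\frac1{S^{N-1}}=\frac S{S-1}\,(1-S^{-N}).
\]
A cache of size $M$ that is known to the servers reduces this to $\Psi(1-M/N)$ and no further~\cite{Tandon}.

\subsection{Multi-Access Coded Caching}
In the network of~\cite{MKR} there are $C$ cache nodes and one user for each $L$-subset of them, so $K=\binom CL$. For $t\in[0:C]$ put
\[
\mu_t=\frac{\binom{C-L}{t}}{\binom Ct}=\frac{\binom{C-t}{L}}{K},\qquad
\kappa_t=\frac{K}{\binom{t+L}{L}},\qquad
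\rho_t=\kappa_t\mu_t=\frac{\binom C{t+L}}{\binom Ct}.
\]
At $M=tN/C$, the scheme of~\cite{MKR} leaves each user without a fraction $\mu_t$ of every file and has rate $\rho_t$. Let $\rho(\cdot)$ be the piecewise linear interpolation of the $\rho_t$. It is convex and nonincreasing, because both $\kappa_t$ and $\mu_t$ are nonnegative, convex and nonincreasing. Without privacy, $\rho(CM/N)$ is optimal under uncoded placement when $N\ge K$~\cite{BE}.

The main theorem of~\cite{VR} gives the private rate $\Psi\rho_t$ at $M=tN/C$, and hence $\Psi\rho(CM/N)$ by memory sharing. For $N\ge K$ this is within a factor of $2$ of the optimum under uncoded placement.

The coded placement of Namboodiri and Rajan~\cite{NR} gives every user the same subfiles with memory $\frac NL(1-\mu_t)\le tN/C$. The delivery of~\cite{VR} works unchanged with it. We denote by $R_0(M)$ the lower convex envelope of the resulting points
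\begin{equation}\label{eq:base}
\Big(\frac NL(1-\mu_t),\ \Psi\rho_t\Big),\qquad t\in[0:C-L+1].
\end{equation}
Since $R_0(M)\le\Psi\rho(CM/N)$, this is the stronger benchmark.

\subsection{Our Contributions}
The model is given in Section~\ref{sec:model}, and the following results are stated in Section~\ref{sec:main}.
\begin{itemize}
\item Theorem~\ref{th:main} gives new memory--rate points. By Corollary~\ref{cor:strict}, they improve strictly on $R_0(M)$ for every $0<M<\frac NL(1-\frac1K)$.
\item Theorem~\ref{th:small} gives the optimal rate under arbitrary placement up to $O(N^{-3/2})$, for fixed $C,L,S$ and $M/N\in(0,1/C)$.
\item Theorem~\ref{th:large} gives the exact optimal rate for large memory. It also bounds the memory range on which the single-user bound can be met, sharply when $N=2$.
\item Theorem~\ref{th:unc} shows that under uncoded placement the loss of the product design has order exactly $1/N$. This holds for fixed $C,L,S$ and $CM/N\in(0,C-L)$, apart from some integer values when $L\ge2$.
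\end{itemize}
The schemes are in Sections~\ref{sec:scheme} and~\ref{sec:small}, and the lower bounds are in Section~\ref{sec:conv}. The exact tradeoff for intermediate memory remains open.

The closest earlier work is the two-file scheme of~\cite{Zhang2}, which already sends uncached bits with a fixed coefficient. Its direct extension to $N$ files (code III below) has a cost that grows linearly in $N$. Our codes I and II obtain fixed coefficients at cost $\Psi$ and $S/(S-1)$, respectively. Code I uses a row reduction, a device that appears in~\cite{WanLFR} for non-private retrieval of linear functions.

\section{System Model}\label{sec:model}
Throughout, $N\ge2$, $S\ge2$ and $1\le L<C$. Every server holds the files $W_1,\dots,W_N$, which are independent and uniform on $\F_q^F$. Entropies are measured in units of one file. The users are the sets $\cK\in\binom{[C]}L$.

\textit{Placement Phase}: Cache node $c$ stores a function $Z_c$ of the files with $H(Z_c)\le M$. The placement is known to the servers, and user $\cK$ reads $Z_\cK$. The placement is \emph{uncoded} if each $Z_c$ consists of at most $MF$ file symbols.

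\textit{Private Delivery Phase}: For a demand vector $\mathbf d=(d_\cK)\in[N]^K$, the users jointly draw queries $Q_1,\dots,Q_S$. As in the scheme of~\cite{VR}, the queries are independent of the file contents. Server $s$ broadcasts a function $A_s$ of $Q_s$ and the files. \emph{Privacy} requires that, for each $s$, the law of $Q_s$ is the same for all $\mathbf d$. \emph{Correctness} requires that, for all $\mathbf d$ and $\cK$,
\[
H(W_{d_\cK}\mid Q_{[S]},A_{[S]},Z_\cK)=0 .
\]
The rate is $R=\sum_sH(A_s)$. Its infimum over all $F$, $q$ and schemes is $R^*(M)$, and its infimum under uncoded placement is $R_u^*(M)$. A rate is called achievable if it is a limit of rates of schemes.

\section{Main Results}\label{sec:main}
\begin{theorem}\label{th:main}
Let $t\in[1:C-L]$, and let $(\psi,\theta)$ be one of the pairs
\begin{equation}\label{eq:pairs}
\mathrm{I}:\Big(\Psi,\ \frac{\Psi}{SN}\Big),\qquad
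\mathrm{II}:\Big(\frac S{S-1},\ \frac1{(S-1)(N-1)}\Big),\qquad
\mathrm{III}:\Big(1+\frac{N-1}S,\ \frac1S\Big).
\end{equation}
\begin{enumerate}
\item[(a)] The following point is achievable:
\[
M=\frac NL(1-\mu),\qquad R=\psi\kappa_t\mu,\qquad\text{where }\ \mu=\frac{\mu_t}{1-\theta+\theta\mu_t}.
\]
\item[(b)] The following point is achievable with uncoded placement:
\[
M=\frac NC(t-y),\qquad R=\psi\kappa_t\big((1-y)\mu_t+y\mu_{t-1}\big),\qquad\text{where }\ y=\frac{\theta\mu_t}{(1-\theta)\mu_{t-1}+\theta\mu_t}.
\]
\end{enumerate}
For pair I the rate is approached as $q\to\infty$.
\end{theorem}
\begin{proof}
The scheme and its analysis are in Section~\ref{sec:scheme}.
\end{proof}

Setting $(\psi,\theta)=(\Psi,0)$ in (b) gives the points of~\cite{VR}, and in (a) it gives those of~\eqref{eq:base}. Pair I has the same PIR cost and the same coding gain with less memory.

\begin{corollary}\label{cor:strict}
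$R^*(M)<R_0(M)$ whenever $0<M<\frac NL(1-\frac1K)$. In particular, $R^*(tN/C)<\Psi\rho_t$ for every $t\in[1:C-L-1]$.
\end{corollary}
\begin{proof}
Use the coordinate $\mu=1-LM/N\in(1/K,1)$. Point $t$ of~\eqref{eq:base} lies on the ray $R=\Psi\kappa_t\mu$. For $t\in[1:C-L]$, part (a) with pair I gives a point strictly further out on the same ray. Since $\kappa_t$ is strictly decreasing, the point $C-L$, at $\mu=1/K$, is a vertex of $R_0$. So there are consecutive vertices $t'<t\le C-L$ with $\mu_t\le\mu<\mu_{t'}$.

If $\mu>\mu_t$, the chord between these vertices is steeper than ray $t$. The achievable points of the ray just beyond $\mu_t$ therefore lie strictly below the chord, and we share memory between one of them and vertex $t'$. If $\mu=\mu_t$, then $t<C-L$, and sharing between the new point $t$ and the old point $C-L$ gives $R<\Psi\kappa_t\mu$. The last claim follows because $R^*$ is nonincreasing and $\frac NL(1-\mu_t)\le tN/C$.
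\end{proof}

For small memory, a second scheme gives the exact coefficient of $1/N$. Let
\[
\Lambda=\sum_{c=L}^{C}\binom{c-1}{L-1}\binom{c}{L+1}.
\]
For $L=1$ this equals $\binom{C+1}3$.

\begin{theorem}\label{th:small}
Let $M=\gamma N$. If $0<\gamma\le\big(C+\binom C{L+1}/((S-1)N)\big)^{-1}$, then
\begin{equation}\label{eq:small}
R_u^*(M)\le\frac S{S-1}\Big(\rho(C\gamma)-\frac{\Lambda\gamma}{(S-1)N}\Big).
\end{equation}
For fixed $C,L,S$ and $\gamma\in(0,1/C)$, as $N\to\infty$,
\[
R^*(M)=\frac S{S-1}\Big(\rho(C\gamma)-\frac{\Lambda\gamma}{(S-1)N}\Big)+O(N^{-3/2}).
\]
\end{theorem}
\begin{proof}
The scheme is in Section~\ref{sec:small}, and the lower bound is in Section~\ref{sec:convsmall}.
\end{proof}

We next consider large memory. Put $\nu(\theta)=1/(K-(K-1)\theta)$ and $\bar\theta=(\Psi-1)/(N-1)$.

\begin{theorem}\label{th:large}
Let $0\le M\le N/L$ and $\mu=1-LM/N$. Then
\begin{equation}\label{eq:large}
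R^*(M)\ge\Psi\mu+\frac1K\big(\mu-\nu(\bar\theta)\big)^+ .
\end{equation}
Moreover, $R^*(M)=\Psi\mu$ for $\mu\le\nu(\frac{\Psi}{SN})$, and $R^*(M)\le\Psi\mu/(1-S^{-N})$ for $\mu\le\nu(\bar\theta)$. If $N=2$, then $R^*(M)=\Psi\mu$ if and only if $\mu\le\nu(1/S)$.
\end{theorem}
\begin{proof}
Inequality~\eqref{eq:large} is proved in Section~\ref{sec:convlarge}. For $t=C-L$ we have $\kappa_t=1$ and $\mu_t=1/K$, so Theorem~\ref{th:main}(a) achieves $\psi\mu$ at $\mu=\nu(\theta)$. A $[C,L]$ MDS code gives rate $0$ at $\mu=0$, so $\psi\mu$ is achievable for all $\mu\le\nu(\theta)$. The three remaining claims follow from pairs I, II and III in turn. Here we use that $\bar\theta\le1/((S-1)(N-1))$, and that pair III equals $(\Psi,\bar\theta)$ when $N=2$.
\end{proof}

By comparison, $R_0$ equals $\Psi\mu$ only for $\mu\le\nu(0)=1/K$. For $N=2$ and $L=1$, the ``if'' part of the last claim is due to~\cite{Zhang2}.

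The last result covers intermediate memory under uncoded placement.

\begin{theorem}\label{th:unc}
Let $\tau=CM/N\in[0,C]$. For $N\ge K$,
\begin{equation}\label{eq:unc}
R_u^*(M)\ge\frac{S\,\rho(\tau)}{S-1+K/(N-K+1)} .
\end{equation}
Fix $C,L,S$ and $\tau\in(0,C-L)$. If $\tau$ is an integer, assume also that $(C-\tau)(C-\tau-L)>(L-1)(C+1)$. Then $\Psi\rho(\tau)-R_u^*(M)=\Theta(1/N)$ as $N\to\infty$.
\end{theorem}
\begin{proof}
Inequality~\eqref{eq:unc} is proved in Section~\ref{sec:convunc}. It bounds the difference by $O(1/N)$. For the other direction, use Theorem~\ref{th:main}(b) with pair I and $t=\lceil\tau\rceil$, so that $y=\Theta(1/N)$.

Suppose that $\tau$ is not an integer. The new point lies below $\Psi\rho(t-y)$ by $\Psi y(\kappa_{t-1}-\kappa_t)\mu_{t-1}$. For large $N$ we reach $\tau$ by sharing it, with weight at least $\tau-t+1$, with point $t-1$ of~\cite{VR}.

If $\tau=t$, share the new point, with weight $1/(1+y)$, with point $t+1$ of~\cite{VR}. The rate is $\Psi\rho_t(1-\frac{y}{1+y}\sigma)$, where
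\[
\sigma=2-\frac{\rho_{t+1}}{\rho_t}-\frac{\mu_{t-1}}{\mu_t}=\frac{L(C+1)}{(C-t)(t+L+1)}-\frac{L}{C-t-L+1}.
\]
The assumption on $\tau$ is equivalent to $\sigma>0$.
\end{proof}

\subsection{Comparison with earlier schemes}
\subsubsection{The network in the example of~\cite{VR}}
Let $C=5$, $L=3$, $N=3$, $S=2$ and $M=51/59$. The rate of~\cite{VR} is about $1.056$, and $R_0(M)\approx0.362$. Allowing $R_0$ to share memory with a broadcast of the whole library gives about $0.287$. Theorem~\ref{th:main} gives $14/59\approx0.237$, which is optimal by Theorem~\ref{th:large}.

\subsubsection{Networks that grow with the library}
The gain need not vanish for large $N$. Let $L=C-1$, so that $K=C$. For $\mu\ge1/K$ the rate of~\cite{VR} is $\Psi((K+1)\mu-1)$. At $\mu=\nu(\frac\Psi{SN})$ the optimal rate is $\Psi\mu$, and our placement is uncoded because $t=1$. The ratio of the two rates is $1+(K-1)\Psi/(SN)$. For $K=N\to\infty$ it tends to $S/(S-1)$. With two servers the rate is therefore asymptotically halved.

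\subsubsection{Special-purpose schemes}
With few files or little memory, other schemes can also do better than $R_0$; see~\cite{Zhang2,Rajput}, and~\cite{BU} for $M=0$. We do not claim to dominate them outside the ranges in which we prove optimality.

\section{Achievable Scheme in Theorem~\ref{th:main}}\label{sec:scheme}
We begin with a small example, then construct the single-user codes, and then combine them.

\subsection{Example}
Let $C=3$, $L=2$, $N=3$, $S=2$ and $q=3$. File $n$ has seven symbols: one symbol $E_n$ and three pairs $P_{n,1},P_{n,2},P_{n,3}$. Cache node $c$ stores $P_c=(P_{1,c},P_{2,c},P_{3,c})\in\F_3^6$. Thus $M=6/7$, and no $E_n$ is cached. For $n=1,2,3$, the two servers send, respectively,
\[
E_n+\sum_{c=1}^3 j_{n,c}P_c\qquad\text{and}\qquad E_n+\sum_{c=1}^3 j'_{n,c}P_c ,
\]
where the row vectors $j_{n,c}$ are independent and uniform.

Suppose that the user who lacks node $c$ wants file $d$. It sets $j'_{d,c}=-j_{d,c}$. For the two indices $n\ne d$, it obtains $j'_{n,c}$ from $j_{n,c}$ by adding a unit vector, one for each of the two symbols of $P_{d,c}$. Each server sees independent uniform vectors, so the demands are private.

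The user first removes the terms of its own two caches. The sum of the two answers with $n=d$ is then $2E_d$, and the differences of the answers with $n\ne d$ give $P_{d,c}$. The rate is $6/7$, against $5/4$ for~\cite{VR}. Every user has obtained an uncached symbol at the full coding gain. This works because the terms $E_n$ are the same in the PIR answers of all three users.

\subsection{Anchored PIR Codes}
Consider one user and $N$ messages $(E_n,P_n)\in\F_q^e\times\F_q^p$. Let $E$ and $P$ be the stacked vectors $(E_n)_n$ and $(P_n)_n$. We call a PIR scheme an \emph{anchored code} with parameters $(\psi,\theta)$ if $\theta=e/(e+p)$, the answers have $\psi(e+p)$ symbols in total, and the answer of server $s$ has the form
\begin{equation}\label{eq:anch}
B_sE+J_sP .
\end{equation}
Here $J_s$ is determined by the query, while $B_s$ is a fixed matrix. We call $E_n$ the anchor of message $n$.

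We also allow a set of \emph{flagged} queries, of probability $O(1/q)$. A server answers a flagged query by sending all its data. Running several independent copies of a code preserves $(\psi,\theta)$, so $e$ and $p$ may be assumed divisible by any given integer.

\begin{lemma}\label{lem:codes}
For each pair in~\eqref{eq:pairs} there is an anchored code over every field with $q\ge3$, with $e$ and $p$ independent of $q$.
\end{lemma}
\begin{proof}
\textit{Code I.} We start from a capacity-achieving scheme~\cite{SJ}, with modular indexing as in~\cite{TSC} and random precoding as in~\cite{SJ2}. Let $e=S^N-1$ and $e+p=N(S-1)S^N$. The user draws independent uniform invertible matrices $G_1,\dots,G_N$ of order $e+p$. Label the entries of $G_n\binom{E_n}{P_n}$ as
\[
U_n(i,x,j),\qquad i\in[N],\quad x\in\mathbb Z_S^N,\quad j\in\mathbb Z_S\setminus\{0\},
\]
and put $U_n(i,x,0)=0$. Let $d$ be the demand and $\mathbf 1_d\in\mathbb Z_S^N$ the $d$-th unit vector. The query to server $s$ is the coefficient matrix, with respect to $(E,P)$, of the $Ne$ sums
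\begin{equation}\label{eq:sums}
\sum_{n=1}^NU_n(i,\,h-s\mathbf 1_d,\,h_n),\qquad i\in[N],\quad h\in\mathbb Z_S^N\setminus\{0\}.
\end{equation}
Sum $(i,h)$ uses a row of $G_n$ exactly when $h_n\ne0$, and different sums use different rows. The law of $G_n$ is invariant under row permutations, so the law of the query does not depend on $d$.

Fix $(i,x)$. At server $s$, the sum with $h=x+s\mathbf 1_d$ equals
\[
U_d(i,x,x_d+s)+\sum_{n\ne d}U_n(i,x,x_n).
\]
If $h=0$, this expression is zero and is known without being sent. As $s$ varies, $x_d+s$ runs over $\mathbb Z_S$. Subtracting the value with $x_d+s=0$ from the others gives every $U_d(i,x,j)$, and hence message $d$. The download is $SNe=\Psi(e+p)$, and $e/(e+p)=\Psi/(SN)$.

It remains to reach the form~\eqref{eq:anch}. Write~\eqref{eq:sums} as $B'_sE+J'_sP$, where $B'_s$ is square of order $Ne$. Assign row $(i,h)$ to the first index $n$ in the cyclic order $i,i+1,\dots$ for which $h_n\neq0$. By cyclic symmetry, each $n$ receives exactly $e$ rows. Match these rows with the $e$ columns of $E_n$. The nonzero positions of $B'_s$ hold distinct entries of the matrices $G_n$, so this matching shows that $\det B'_s$ is a nonzero polynomial of degree $Ne$ in those entries.

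For independent uniform entries, the determinant vanishes with probability at most $Ne/q$, by the Schwartz--Zippel lemma. The $G_n$ are then all invertible with probability $1-O(1/q)$, so conditioning on this event leaves a probability of $O(1/q)$. We flag the query if $B'_s$ is singular. Otherwise the server sends $E+(B'_s)^{-1}J'_sP$, from which the user recomputes~\eqref{eq:sums}. This is~\eqref{eq:anch} with $B_s$ the identity.

\textit{Code II.} Let $e=1$ and $p=(S-1)(N-1)-1$. Take $\alpha_1=1$ and $\alpha_s\notin\{0,1\}$ for $s\ge2$. Define $B_s$ by $(B_sE)_i=E_i-\alpha_sE_{i+1}$ for $i\in[N-1]$. Its kernel is spanned by $(\alpha_s^{-n})_n$, which has no zero entry. Hence deleting column $d$ leaves an invertible matrix $B_{s,d}$, and
\[
B_{s,d}^{-1}B_sE=(E_n)_{n\ne d}+v_sE_d,\qquad v_s=(-\alpha_s^{d-n})_{n\ne d}.
\]
We have $v_2\ne v_1$, as is seen at $n=d+1$ or $n=d-1$. So there are $(N-1)\times p$ matrices $\Delta_2,\dots,\Delta_S$ for which the square matrix with block rows $[\,v_s-v_1\mid\Delta_s\,]$, $s\in[2:S]$, is invertible. Put $\Delta_1=0$.

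The user draws a uniform $(N-1)\times Np$ matrix $U$ and sends the matrix $J_s$ defined by $J_sP=B_{s,d}(UP+\Delta_sP_d)$. Each $J_s$ is uniform, whatever $d$ is. The user multiplies answer $s$ by $B_{s,d}^{-1}$ and subtracts the result for $s=1$. This gives $(v_s-v_1)E_d+\Delta_sP_d$ for $s\in[2:S]$, and hence message $d$. The download is $S(N-1)=\frac S{S-1}(e+p)$.

\textit{Code III.} This is the construction of~\cite{Zhang2}, adapted to $N$ messages. Let $e=1$ and $p=S-1$, and draw uniform row vectors $u_n$. Server $1$ sends the $N$ symbols $E_n+u_nP_n$. Server $s\ge2$ sends their sum plus symbol $s-1$ of $P_d$. Every server sees uniform coefficients of $P$. Subtraction gives $P_d$ and then $E_d$. The download is $N+S-1$.
\end{proof}

\subsection{General Description}
Fix an anchored code with parameters $(\psi,\theta)$, and let $q$ be large.

\textbf{Placement Phase}: File $n$ consists of subfiles $P_{n,\cT}\in\F_q^p$, $\cT\in\binom{[C]}t$, and an extra part $D_n$ of $\beta$ symbols. Write $P_\cT=(P_{n,\cT})_{n\in[N]}$. Both placements below have the following two properties.
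\begin{enumerate}
\item[(P1)] User $\cK$ can compute $P_\cT$ whenever $\cT\cap\cK\ne\emptyset$.
\item[(P2)] User $\cK$ knows all but $e\binom{C-L}t$ symbols of each $D_n$.
\end{enumerate}

For part (a), let $\beta=e\binom{C-L}t$ and leave $D_n$ uncached. The subfiles are stored at the memory cost found in~\cite{NR}, for which we include a short argument. For each $n$, node $c$ stores $\frac pL\big(\binom Ct-\binom{C-L}t\big)$ linear combinations of $(P_{n,\cT})_{\cT\ni c}$. User $\cK$ then has a square linear system in the subfiles whose index meets $\cK$.

The determinant of this system is a nonzero polynomial in the coefficients. To see this, split each such subfile equally among the nodes in $\cT\cap\cK$. By symmetry every node of $\cK$ receives the prescribed number of symbols, and the system matrix is a permutation matrix. For large $q$, one choice of coefficients makes all $K$ determinants nonzero, which gives (P1).

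For part (b), node $c$ stores $P_\cT$ for all $\cT\ni c$. Let $\beta=e\binom{C-L}t/\mu_{t-1}$. Split $D_n$ equally into pieces indexed by $\binom{[C]}{t-1}$, and store each piece at the nodes in its index.

\textbf{Delivery Phase}: The servers encode each $D_n$ with a fixed systematic MDS code that has $e\binom C{t+L}$ parity symbols. They divide these symbols into blocks $E_{n,\cS}\in\F_q^e$, indexed by $\cS\in\binom{[C]}{t+L}$. Write $E_\cS=(E_{n,\cS})_{n\in[N]}$.

Each user $\cK$ independently generates the queries of the anchored code for its demand $d_\cK$. Let $J_s^\cK$ be the resulting matrices. Server $s$ receives the $s$-th query of every user. If any of them is flagged, it broadcasts the library. Otherwise, for every $\cS\in\binom{[C]}{t+L}$, it broadcasts
\begin{equation}\label{eq:tx}
B_sE_\cS+\sum_{\cK\in\binom\cS L}J_s^\cK P_{\cS\setminus\cK}.
\end{equation}

\subsubsection*{Decoding}
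Assume that no query is flagged, and let $\cK\subset\cS$. For every other $\cK'\in\binom\cS L$, the set $\cS\setminus\cK'$ meets $\cK$. By (P1), user $\cK$ reduces~\eqref{eq:tx} to $B_sE_\cS+J_s^\cK P_{\cS\setminus\cK}$. These are the answers of the anchored code for the messages $(E_{n,\cS},P_{n,\cS\setminus\cK})$. The user therefore obtains $E_{d_\cK,\cS}$ and $P_{d_\cK,\cS\setminus\cK}$.

The $\binom{C-L}t$ sets $\cS\supset\cK$ supply all the missing subfiles, together with $e\binom{C-L}t$ distinct parity symbols of $D_{d_\cK}$. By (P2) and the MDS property, the user recovers $D_{d_\cK}$.

\subsubsection*{Rate}
The file length is $F=p\binom Ct+\beta$. The fraction of a file that a user lacks is $\mu=(e+p)\binom{C-L}t/F$. The number of transmitted symbols is
\[
\psi(e+p)\binom C{t+L}=\psi\kappa_t(e+p)\binom{C-L}t=\psi\kappa_t\mu F .
\]
Flagged queries add at most one bit plus $O(1/q)$ files to each $H(A_s)$, which is negligible as $q\to\infty$.

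In part (a), $F=(e+p)\binom Ct(1-\theta+\theta\mu_t)$, which gives the stated $\mu$. The memory satisfies $LM/N=p\big(\binom Ct-\binom{C-L}t\big)/F=1-\mu$. In part (b), $\beta/F=y$. Hence $\mu=(1-y)\mu_t+y\mu_{t-1}$ and $CM/N=t-y$.

\subsubsection*{Subpacketization and Coding Gain}
In part (a) it suffices that $L!$ divides $p$. With code II this gives $F\le L!\,(S-1)(N-1)\binom Ct$, which is linear in $N$, whereas~\cite{VR} uses $S^N\binom Ct$. Each transmission~\eqref{eq:tx} serves $\binom{t+L}L$ users.

\subsubsection*{Proof of Privacy}
Given $\mathbf d$, the query to server $s$ consists of $K$ independent single-user queries. By Lemma~\ref{lem:codes}, the law of each does not depend on the demand. Their joint law therefore does not depend on $\mathbf d$. This completes the proof of Theorem~\ref{th:main}.

\section{Achievable Scheme in Theorem~\ref{th:small}}\label{sec:small}
In Section~\ref{sec:scheme}, user $\cK$ obtains anchors only from the sets $\cS\supset\cK$. We now take $t=1$ and add a second stage, through which every user obtains an anchor from every $\cS$. By continuity, we may assume that $\gamma$ is rational.

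\textbf{Placement Phase}: Let $p=(S-1)N\ell$ and $F=p/\gamma$, with $\ell$ chosen so that $\ell$ and $F$ are multiples of $S-1$. File $n$ consists of subfiles $P_{n,c}\in\F_q^p$ for $c\in[C]$, anchors $E_{n,\cS}\in\F_q^\ell$ for $\cS\in\binom{[C]}{L+1}$, and a remainder of $F-Cp-\ell\binom C{L+1}$ symbols. The last number is nonnegative by the hypothesis on $\gamma$. Node $c$ stores $P_c=(P_{n,c})_n$, so $M=\gamma N$.

\textbf{Delivery Phase, first stage}: For all $\cS$ and $c\in\cS$, the users draw independent uniform $N\ell\times Np$ matrices $J_{\cS,c}$. Server $S$ receives these and sends
\[
Y_\cS=E_\cS+\sum_{c\in\cS}J_{\cS,c}P_c,\qquad E_\cS=(E_{n,\cS})_n .
\]
Server $s<S$ does the same with the matrices $J_{\cS,c}+\Delta_{s,\cS,c}$. Here $\Delta_{s,\cS,c}P_c$ is the $s$-th block of $N\ell$ symbols of $P_{d_{\cS\setminus\{c\}},c}$.

For $c\notin\cK$, user $\cK$ takes $\cS=\cK\cup\{c\}$. It subtracts $Y_\cS$ and its cached terms from the other answers and obtains $P_{d_\cK,c}$. This stage uses $\frac S{S-1}p\binom C{L+1}$ symbols.

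\textbf{Delivery Phase, second stage}: For any user $\cK$, any $\cS$ and $c\in\cS$, let $a_{\cK,\cS,c}\in\F_q^\ell$ be block number $d_\cK$ of $J_{\cS,c}P_c$. To extract $E_{d_\cK,\cS}$ from $Y_\cS$, user $\cK$ needs only
\begin{equation}\label{eq:need}
\sum_{c\in\cS\setminus\cK}a_{\cK,\cS,c}.
\end{equation}
Group the pairs $(\cK,\cS)$ according to $\cG=\cK\cup\cS$. By symmetry, every $\cK\in\binom\cG L$ occurs equally often in group $\cG$. We split the group into rounds, each containing one pair for every $\cK\in\binom\cG L$.

Consider one round, and put $w=\binom{|\cG|-1}L$. Choose row vectors $\lambda_\cK\in\F_q^w$ such that any $w$ of them are independent; Vandermonde vectors will do when $q\ge K$. For $c\in\cG$, exactly $w$ users of the round do not contain $c$, and for each of their pairs we have $c\in\cS$. So there is a unique $w\times\ell$ matrix $V_c$ with
\[
\lambda_\cK V_c=a_{\cK,\cS,c}\qquad\text{for all pairs $(\cK,\cS)$ of the round with } c\notin\cK .
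\]
This matrix is a linear function of $P_c$. The message of the round is $\sum_{c\in\cG}V_c$. User $\cK$ subtracts $V_c$ for $c\in\cK$, multiplies by $\lambda_\cK$, and obtains~\eqref{eq:need}.

The messages of all rounds, together with the remainders of the $K$ demanded files, form a linear function $GW$ of the library $W$. We retrieve it with a random mask, as in~\cite{Chor}. Split the rows of $G$ into equal blocks $G_1,\dots,G_{S-1}$ and put $G_S=0$. With a fresh uniform matrix $U$, server $s$ receives $U+G_s$ and sends $(U+G_s)W$. Every user learns $GW$, and can then complete its file.

\subsubsection*{Rate}
A round has $\binom{|\cG|}L$ pairs and a message of $\binom{|\cG|-1}L$ blocks of length $\ell$. The difference is the number of its pairs with $\max\cG\in\cK$, that is, with $\max\cS\le\max\cK$. Over all rounds, these differences sum to $\sum_\cK\binom{\max\cK}{L+1}=\Lambda$. The number of rows of $G$ is therefore
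\[
\ell\Big(K\binom C{L+1}-\Lambda\Big)+K\Big(F-Cp-\ell\binom C{L+1}\Big)=K(F-Cp)-\ell\Lambda .
\]
The two stages together have rate at most
\[
\frac S{S-1}\Big(\gamma\binom C{L+1}+K(1-C\gamma)-\frac{\Lambda\gamma}{(S-1)N}\Big).
\]
The first two terms in the parentheses sum to $C\gamma\rho_1+(1-C\gamma)\rho_0=\rho(C\gamma)$, which gives~\eqref{eq:small}.

\subsubsection*{Proof of Privacy}
For every $\mathbf d$, the first-stage matrices seen by one server are independent and uniform. Its second-stage matrix is uniform and independent of them, because $U$ is fresh.

\section{Lower Bounds}\label{sec:conv}
Fix a scheme of rate $R$. By privacy, the joint law of $(Q_s,A_s,W_{[N]})$ does not depend on $\mathbf d$. Given $Q_s$, the other queries are independent of $(A_s,W_{[N]})$.

We write $\Hb$ for an entropy averaged over $s\in[S]$, over all relabelings of the files, and over all relabelings of the cache nodes. Put
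\[
f(c,i)=\Hb(A_s\mid Q_s,Z_{[c]},W_{[i]}),\qquad r=f(0,0)\le R/S .
\]

\subsection{Proof of~\eqref{eq:large}}\label{sec:convlarge}
We first follow the single-user argument of~\cite{SJ,Tandon} and record its slack. Let $h_i=\Hb(W_i\mid Z_{[L]},W_{[i-1]})$. Then $h_1\ge\dots\ge h_N$ and $\sum_ih_i\ge N-LM=N\mu$. If user $[L]$ demands $W_i$, correctness gives, for each $s$,
\[
\sum_{s'}H(A_{s'}\mid Q_{s'},Z_{[L]},W_{[i-1]})\ge H(W_i\mid Z_{[L]},W_{[i-1]})+H(A_s\mid Q_s,Z_{[L]},W_{[i]}).
\]
Hence $Sf(L,i-1)\ge h_i+f(L,i)$. Put $g=f(L,1)$ and $m=\frac1{N-1}\sum_{i\ge2}h_i$. Iteration and Chebyshev's sum inequality give $g\ge\sum_{i\ge2}S^{1-i}h_i\ge(\Psi-1)m$. Thus
\[
\eta=g-(\Psi-1)m\ge0,\qquad \epsilon=R-h_1-g\ge0 .
\]

We now compare many demand vectors that share the answer of one server. Number the users $1,\dots,K$ in any order, and let $Z^{(k)}$ be the cache content of user $k$. Fix a server $s$ and a file $n$. For $a\ne n$, let $\mathbf d(k,a)$ be the vector in which user $k$ demands $a$ and all other users demand $n$.

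By privacy, we can draw $Q_s$ once and then, for each of these vectors, draw the other queries from their conditional law given $Q_s$. Let $X$ consist of all these queries, $A_s$ and $W_n$. Let $\mathcal B_k$ consist of all answers for the vectors $\mathbf d(k,a)$, $a\ne n$. Put
\[
g_k=H(A_s\mid Q_s,Z^{(k)},W_n),\qquad \epsilon_k=R-H(W_n\mid Z^{(k)})-g_k .
\]
For any of these vectors in which user $k$ demands $n$, the chain rule gives
\[
R\ge H(W_n\mid Z^{(k)})+g_k+H(A_{[S]}\mid X,Z^{(k)}).
\]
Therefore $H(\mathcal B_{[k-1]}\mid X,Z^{(k)})\le(k-1)(N-1)\epsilon_k$. On the other hand, $(\mathcal B_k,X,Z^{(k)})$ determines every file. It follows that
\begin{align*}
N-1-H(A_s\mid Q_s,W_n)&=H(W_{[N]}\mid X)\ge\sum_{k=1}^KH(\mathcal B_k\mid\mathcal B_{[k-1]},X,Z^{(k)})\\
&=\sum_{k=1}^K\Big(H(W_{[N]}\mid X,Z^{(k)})-H(\mathcal B_{[k-1]}\mid X,Z^{(k)})\Big)\\
&\ge\sum_{k=1}^K\Big(H(W_{[N]}\mid W_n,Z^{(k)})-g_k-(k-1)(N-1)\epsilon_k\Big).
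\end{align*}
Average over $s$, $n$ and the order of the users, and use $f(0,1)\ge g$. This gives
\[
N-1-g\ge K\big((N-1)m-g\big)-\binom K2(N-1)\epsilon .
\]
Write $\bar\nu=\nu(\bar\theta)$. Substituting $g=(\Psi-1)m+\eta$ and dividing by $N-1$ yields
\[
\frac m{\bar\nu}\le1+\frac{K-1}{N-1}\eta+\binom K2\epsilon\le1+\binom K2(\eta+\epsilon).
\]
Since $\bar\theta\le1/2$, we have $1/\bar\nu\ge(K+1)/2$. Hence $\eta+\epsilon\ge(m-\bar\nu)^+/K$.

Finally, $h_1\ge\max\{m,\,N\mu-(N-1)m\}$, so
\[
R=h_1+(\Psi-1)m+\eta+\epsilon\ge\Psi\mu+(N-\Psi)(\mu-m)^++\frac1K(m-\bar\nu)^+ .
\]
As $N-\Psi\ge1/2\ge1/K$, this proves~\eqref{eq:large}.

\subsection{Proof of~\eqref{eq:unc}}\label{sec:convunc}
Order the users $\cK_1,\dots,\cK_K$ so that $c_j=\max\cK_j$ is nondecreasing, as in the non-private converse of~\cite{BE}. The value $c$ occurs $\binom{c-1}{L-1}$ times. Classifying the $(L+t)$-subsets of $[C]$ by their $L$ smallest elements gives
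\begin{equation}\label{eq:count}
\sum_{j=1}^K\binom{C-c_j}{t}=\binom C{L+t}.
\end{equation}
Define $b(c,i)=1-\Hb(W_i\mid Q_s,A_s,Z_{[c]},W_{[i-1]})$.

\begin{lemma}\label{lem:chain}
For any placement, $c\in[0:C]$ and $0\le i\le N-K$,
\[
(S-1)f(c,i)\ge\sum_{j=1}^K\Big(1-b\big(\max(c,c_j),\,i+j\big)\Big).
\]
\end{lemma}
\begin{proof}
Let user $\cK_j$ demand file $i+j$, and put $X_j=(Q_{[S]},A_s,Z_{[\max(c,c_j)]},W_{[i+j-1]})$. Since $X_j$ and $A_{[S]}$ determine $W_{i+j}$,
\[
H(A_{[S]}\mid X_j)=H(W_{i+j}\mid X_j)+H(A_{[S]}\mid X_j,W_{i+j}).
\]
For $j<K$, the last term is at least $H(A_{[S]}\mid X_{j+1})$. Also, $H(A_{[S]}\mid X_1)\le\sum_{s'\ne s}H(A_{s'}\mid Q_{s'},Z_{[c]},W_{[i]})$. Sum over $j$ and average.
\end{proof}

Now let the placement be uncoded. Let $x_t$ be the fraction of library symbols stored at exactly $t$ nodes, so that $\sum_ttx_t\le\tau$. By~\eqref{eq:count}, and because $\rho$ is convex and nonincreasing,
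\[
\sum_j\Hb(W_j\mid Z_{[c_j]},W_{[j-1]})=\sum_tx_t\sum_j\frac{\binom{C-c_j}t}{\binom Ct}=\sum_tx_t\rho_t\ge\rho(\tau).
\]
Given $(Q_s,Z_{[c_j]},W_{[j-1]})$, the files $W_j,\dots,W_N$ are independent. Their conditional mutual informations with $A_s$ therefore sum to at most $H(A_s\mid Q_s)$. After averaging,
\[
1-b(c_j,j)\ge\Hb(W_j\mid Z_{[c_j]},W_{[j-1]})-\frac r{N-j+1}.
\]
Lemma~\ref{lem:chain} with $c=i=0$ now gives $(S-1)r\ge\rho(\tau)-Kr/(N-K+1)$. Together with $R\ge Sr$, this proves~\eqref{eq:unc}.

\subsection{Proof of the lower bound in Theorem~\ref{th:small}}\label{sec:convsmall}
The placement is now arbitrary and $N$ is large. All implied constants depend only on $C$, $L$ and $S$. Write $\rho=\rho(C\gamma)$. By~\eqref{eq:count} with $t=0,1$, we have $\rho=\sum_j(1-c_j\gamma)$. We may assume that $(S-1)r\le\rho$, since otherwise there is nothing to prove. Define
\[
\Phi(c,i)=\Hb(Z_{[c]}\mid W_{[i]}),\qquad T(c,i)=\Hb(Z_{[c]},A_s\mid Q_s,W_{[i]})=\Phi(c,i)+f(c,i).
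\]
Then $b(c,i)=T(c,i-1)-T(c,i)\ge0$, $T(c,N)=0$ and $T(c,i)\le c\gamma N+r$. Since conditioning reduces entropy, $b(c,i)$ is nondecreasing in $i$. Hence
\begin{equation}\label{eq:slope}
b(c,i)\le\frac{T(c,i-1)-T(c,i')}{i'-i+1},\qquad 1\le i\le i'\le N .
\end{equation}
For the same reason $\Phi(c,\cdot)$ is concave, with $\Phi(c,N)=0$.

\subsubsection{The leading term}
By~\eqref{eq:slope} with $i'=N$, we have $b(c_j,j)\le c_j\gamma+O(1/N)$. Lemma~\ref{lem:chain} with $c=i=0$ gives $\sum_jb(c_j,j)\ge K-\rho=\sum_jc_j\gamma$. Therefore
\begin{equation}\label{eq:lead}
b(c_j,j)=c_j\gamma+O(1/N),\qquad j\in[K].
\end{equation}

\subsubsection{A lower bound on $T$ when few files are unknown}
Let $m=\lceil\sqrt N\rceil$ and $n=N-m$. Every $c\in[L:C]$ equals some $c_j$. By~\eqref{eq:lead} and monotonicity, $b(c,i)\ge c\gamma-O(1/N)$ for all $i\ge K$. Summing over $i$ gives
\[
T(c,0)\ge c\gamma N-O(1),\qquad T(c,n)=T(c,0)-\sum_{i\le n}b(c,i)\le c\gamma m+O(1).
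\]
The first inequality and concavity give
\[
\Phi(c,n)\ge\frac mN\big(T(c,0)-r\big)\ge c\gamma m-O(N^{-1/2}).
\]
The second inequality and~\eqref{eq:slope} with $i'=N$ give $b(c,n+j)\le c\gamma+O(N^{-1/2})$ for all $c\in[L:C]$ and $j\in[K]$. Apply Lemma~\ref{lem:chain} with $i=n$, and use $\sum_j(c-c_j)^+=\binom c{L+1}$. We obtain
\[
(S-1)f(c,n)\ge\rho-\gamma\binom c{L+1}-O(N^{-1/2}).
\]
Adding the bounds on $\Phi$ and $f$ gives
\begin{equation}\label{eq:low}
T(c,n)\ge c\gamma m+\frac{\rho-\gamma\binom c{L+1}}{S-1}-O(N^{-1/2}),\qquad c\in[L:C].
\end{equation}

\subsubsection{An upper bound on $T$ when few files are known}
This step uses Han's inequality in the manner of~\cite{YMA}, conditioned on one answer. Let
\[
\Gamma(c,i)=T(c,i)-T(0,i)=\Hb(Z_{[c]}\mid Q_s,A_s,W_{[i]}).
\]
Han's inequality says that $\Gamma(c,i)/c$ is nonincreasing in $c$. By~\eqref{eq:slope}, $b(0,j)=O(1/N)$ for $j\le K$. So by~\eqref{eq:lead},
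\[
\Gamma(c_j,j)=\Gamma(c_j,j-1)-b(c_j,j)+b(0,j)=\Gamma(c_j,j-1)-c_j\gamma+O(1/N).
\]
Start from $\Gamma(c_1,0)\le c_1\gamma N$, and use $\Gamma(c_{j+1},j)\le\frac{c_{j+1}}{c_j}\Gamma(c_j,j)$. Induction on $j$ gives $\Gamma(c_j,j-1)\le c_j\gamma(N-j+1)+O(1/N)$. Since $T(0,j-1)\le r$,
\begin{equation}\label{eq:up}
T(c_j,j-1)\le c_j\gamma(N-j+1)+\frac\rho{S-1}+O(1/N).
\end{equation}

\subsubsection{Combining the bounds}
Insert~\eqref{eq:low} and~\eqref{eq:up} into~\eqref{eq:slope}, with $i=j$ and $i'=n$:
\[
b(c_j,j)\le c_j\gamma+\frac{\frac{\gamma}{S-1}\binom{c_j}{L+1}+O(N^{-1/2})}{n-j+1}
=c_j\gamma+\frac{\gamma\binom{c_j}{L+1}}{(S-1)N}+O(N^{-3/2}).
\]
We have $\sum_j\binom{c_j}{L+1}=\Lambda$. Lemma~\ref{lem:chain} with $c=i=0$ therefore gives
\[
(S-1)r\ge\rho-\frac{\Lambda\gamma}{(S-1)N}-O(N^{-3/2}).
\]
Since $R\ge Sr$, the lower bound follows. The hypothesis of~\eqref{eq:small} holds for all large $N$, so the proof of Theorem~\ref{th:small} is complete.

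\end{document}
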